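\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\operatorname{\mathbb{E}}}
\renewcommand{\P}{\operatorname{\mathbb{P}}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cK}{\mathcal{K}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\title{Reward Collapse Comes First:\\ The Training Trajectory of an Over-Parameterized\\ Reward Model under Low-Noise Preferences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Reward collapse is the tendency of a reward model trained on rankings to give every prompt the same reward distribution. It has been attributed to interpolation at the end of training, with early stopping as a simple remedy. We show that under low-noise preferences it can instead appear early, without overfitting, and be undone by further training. We study gradient flow on the population log-sigmoid loss over all square-integrable rewards, for a Bradley--Terry labeler with inverse temperature $\beta$. At times $1\ll t\ll\beta^3$, every prompt whose true reward has a bounded density receives asymptotically the same reward distribution, a centered $\mathrm{Beta}(2,2)$ law at scale $t^{1/3}$. If the density is also supported on finitely many intervals and bounded below on them, we determine the whole trajectory as $\beta\to\infty$, uniformly in time. At $t\asymp\beta^3$ a nonlinear diffusion carries the collapsed reward to the true reward with all gaps between the intervals deleted. The gaps then open like $\log t$. Thus open-ended prompts, modeled by one interval, are learned in polynomial time, while the separation between right and wrong answers to a closed-ended prompt takes exponential time. We also bound the error made by whitened linear models on finite samples, and prove that the threshold $\beta^3$ persists for unwhitened features under realizability and regularity assumptions.
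\end{abstract}

\section{Introduction}

Reinforcement learning from human feedback fits a reward model to ranked completions and then tunes a language model against it \cite{christiano,ouyang}. The tuned model responds to the sizes of reward differences, and not only to their signs. It therefore matters whether the reward model reproduces the \emph{distribution} of quality among the completions of each prompt. An open-ended prompt should have a continuum of rewards, whereas a closed-ended prompt should have two well-separated clusters.

Song, Cai, Lee and Su \cite{song} found that training on rankings can erase this distinction, and called the effect \emph{reward collapse}. They showed that a model with rewards in $[0,1]$ which nearly maximizes a strongly concave ranking utility on a finite sample assigns nearly the same rewards to every training prompt. This places collapse in the terminal phase of training. It suggests two remedies, both discussed in \cite{song}: stop early, or choose the utility according to the type of the prompt. The argument concerns only the maximizer, however. It does not say when collapse sets in, what happens on unseen completions, or whether it affects reward models with unbounded outputs, such as that of \cite{ouyang}. Statistical analyses of preference learning also mainly concern the minimizer of the loss \cite{zhu,pukdee}, and the max-margin theory of gradient descent describes the infinite-time limit on a fixed separable sample \cite{soudry}.

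We follow the training trajectory itself. Our model is an over-parameterized reward with no bound on its output, trained by gradient flow on the population loss. Labels come from a Bradley--Terry labeler with a large inverse temperature $\beta$. The true reward minimizes this loss, and there is no sample to overfit.

Our first main contribution is that collapse occurs nonetheless, and occurs first. If the true reward has a bounded density, the learned reward at times $1\ll t\ll\beta^3$ has a universal $\mathrm{Beta}(2,2)$ shape (Theorem~\ref{thm:collapse}). Stopping anywhere in this window returns a collapsed model. The shape is the same for all smooth concave utilities that saturate quickly enough, so a prompt-aware choice among these changes only the scale.

Our second main contribution is a single asymptotic formula for all of training (Theorem~\ref{thm:main}). It holds when the density of the true reward is supported on finitely many intervals, called clusters, and is bounded above and below there. The phases are as follows.
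\begin{center}
\begin{tabular}{ll}
\toprule
Training time & Learned reward, to leading order as $\beta\to\infty$\\
\midrule
$1\ll t\ll\beta^3$ & collapsed, with a $\mathrm{Beta}(2,2)$ shape\\
$t=\tau\beta^3$ & the solution of a nonlinear diffusion at time $\tau$\\
$\beta^3\ll t=\e^{o(\beta)}$ & the true reward with every gap between clusters deleted\\
$t=\e^{\gamma\beta}$ & the true reward with every gap truncated at $\gamma\beta$\\
\bottomrule
\end{tabular}
\end{center}
In this model, prompts with a single cluster need no annotation of their type, only longer training. For closed-ended prompts, polynomially long training is not enough.

The closest work on dynamics is by Liu, Liu, Pehlevan and Gore \cite{liu}, who study softmax models learning a low-temperature teacher. Under the ansatz that the student stays proportional to the teacher, they derive an equation $\dot s\propto s^{-2}-\beta^{-2}$ for its scale $s$. The exponent $1/3$, and implicitly the time $\beta^3$, are already there. Our subject is the shape of the student, which that ansatz holds fixed: in our setting the ansatz fails in general, and its failure is reward collapse. The parabolic density of $\mathrm{Beta}(2,2)$ is also the Barenblatt profile of the porous medium equation \cite{vazquez}. That equation is a known limit of particles with short-range repulsion \cite{oelschlager,burger}, and the profile was found for spreading swarms in \cite{leverentz} by a long-wave approximation. These works correspond to noiseless labels. The three later phases are caused by the noise.

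\section{When Does Reward Collapse Occur}

\subsection{Reward modeling}

A prompt $x$ is drawn at random, and completions $y,y'$ are drawn independently from a fixed language model given $x$. Let $P$ be the law of $(x,y)$. Each completion has a bounded measurable \emph{quality} $q(x,y)$, centered so that $\E[q\mid x]=0$. We abbreviate $q=q(x,y)$ and $q'=q(x,y')$, and likewise for rewards. With $\sigma(z)=1/(1+\e^{-z})$, the labeler prefers $y$ to $y'$ with probability $\sigma(\beta(q-q'))$. The true reward is thus $\beta q$.

Given a utility $U$, the population loss of a reward $R$ is
\[
L(R)=-\E\, U\big(R(x,y^+)-R(x,y^-)\big),
\]
where $y^+$ is the preferred completion and $y^-$ is the other. Unless stated otherwise, $U=\log\sigma$. As in \cite{song} and in unconstrained-feature models of neural collapse \cite{mixon,fang}, we express over-parameterization by treating the outputs as free variables. Training is the gradient flow $\partial_tR_t=-\nabla L(R_t)$ in $L^2(P)$, started from $R_0=0$. For $U=\log\sigma$ it reads
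\begin{equation}\label{eq:flow}
\partial_tR_t(x,y)=2\E_{y'}\big[\sigma(\beta(q-q'))-\sigma(R_t-R_t')\big].
\end{equation}
Section~\ref{sec:features} relates this flow to models with finitely many parameters and samples.

The flow acts on each prompt separately. Except in Section~\ref{sec:features} and the appendices, we therefore fix a prompt and take all expectations conditionally on it. We write $\|\cdot\|$ for the $L^2$ norm and $\|\cdot\|_\infty$ for the essential supremum. The \emph{reward distribution} is the law of $R_t$ on a fresh completion.

\subsection{Reward collapse at early times}

Call $U$ \emph{saturating} if it is concave, nondecreasing and twice continuously differentiable, $U'$ and $U''$ are bounded, $\sup U=0$, and $0<\int_0^\infty z|U(z)|\,dz<\infty$. Every utility $\log\sigma(cz)$ with $c>0$ is saturating. Put
\[
a=2\int_0^\infty|U(z)|\,dz,\qquad b=(9a)^{1/3}.
\]
For $U=\log\sigma$ we have $a=\pi^2/6$. If $q$ has a continuous distribution function $F$, then the rank $F(q)$ is uniform on $[0,1]$. Define
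\[
R^*=2b\sin\Big(\tfrac13\arcsin\big(2F(q)-1\big)\Big).
\]
By the triple-angle formula, $R^*$ has density $\rho^*(r)=(b^2-r^2)_+/(12a)$. This is the $\mathrm{Beta}(2,2)$ law rescaled to $[-b,b]$, whatever the prompt.

\begin{theorem}[Early collapse]\label{thm:collapse}
Let $U$ be saturating, and let $q$ have a density bounded by $\Lambda$. There is a constant $C$, depending only on $U$, such that for all $t,\beta>0$,
\[
\big\|t^{-1/3}R_t-R^*\big\|^2\le C\Big(t^{-1/3}+\Lambda^2\,(t/\beta^3)^{2/3}\Big).
\]
\end{theorem}

The density of $q$ may be skewed or multimodal. For $1\ll t\ll\beta^3$, none of this is visible in the learned reward to leading order.

\begin{remark}
The theorem applies prompt by prompt, so it covers prompt-aware saturating utilities $U_x$. These change $b$ but not the shape. The particular choices $U(z)=z$ and $U(z)=-1/z$, which \cite{song} uses with bounded rewards, are not saturating and are not covered.
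\end{remark}

\section{Recovery from collapse}

We now take $U=\log\sigma$. We begin with a fact that needs no assumption on the law of $q$ or on the size of $\beta$.

\begin{theorem}\label{thm:contract}
For every $\beta>0$ and $t\ge0$ we have $R_t=g_t(\beta q)$, where $g_t:\R\to\R$ is nondecreasing and $1$-Lipschitz. Moreover, if $z_-<z_+$ and $\P(z_-<\beta q<z_+)=0$, then
\[
g_t(z_+)-g_t(z_-)\le\log(1+2t).
\]
\end{theorem}

Thus the model never reverses the order of two completions and never overstates their difference. Across an empty stretch of the quality scale, it separates them only logarithmically fast.

\subsection{Asymptotics}

We call $q$ \emph{clustered} if it has a density $p$ that vanishes outside a union $S$ of disjoint compact intervals $I_1<\dots<I_k$ of positive length, and $0<c\le p\le\Lambda$ on $S$. For $1\le j<k$, let $\Delta_j$ be the length of the gap between $I_j$ and $I_{j+1}$. Put
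\[
\chi_j=\one\{q>\max I_j\}-\P(q>\max I_j),\qquad q^\circ=q-\sum_{j<k}\Delta_j\chi_j .
\]
So $q^\circ$ is obtained by sliding the clusters together until they touch, and $q^\circ=q$ if $k=1$. Let $I$ be the convex hull of $S$. Let $\cK_0$ be the set of nondecreasing $1$-Lipschitz functions on $I$ that have mean zero under $p$ and are constant on each gap.

The exit from collapse is governed by the equation
\begin{equation}\label{eq:pde}
\int_z^\infty\partial_\tau G_\tau(v)\,p(v)\,dv=\frac{\pi^2}{6}\,p(z)^2\left(\frac1{G_\tau'(z)^2}-1\right),\qquad z\in S,
\end{equation}
where $G'_\tau=\partial_zG_\tau$. This is an integrated form of the nonlinear diffusion $p\,\partial_\tau G=\frac{\pi^2}{6}\partial_z[p^2(1-G'^{-2})]$. By a \emph{solution} we mean a path $(G_\tau)_{\tau\ge0}$ in $\cK_0$ with $G_0=0$ which, as a path in $L^2(p)$, is continuous on $[0,\infty)$ and locally Lipschitz on $(0,\infty)$, and which satisfies $G_\tau'(z)>0$ and \eqref{eq:pde} for almost every $\tau$ and almost every $z\in S$.

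\begin{theorem}[The whole trajectory]\label{thm:main}
Let $q$ be clustered. Then \eqref{eq:pde} has a unique solution $G$, and
\[
\lim_{\beta\to\infty}\ \sup_{t\ge0}\ \bigg\|\frac{R_t}{\beta}-G_{t/\beta^3}(q)-\sum_{j<k}\min\Big\{\Delta_j,\frac{\log(1+t)}{\beta}\Big\}\chi_j\bigg\|_\infty=0 .
\]
The solution leads from the collapsed reward to $q^\circ$: for all $\tau>0$,
\[
\big\|\tau^{-1/3}G_\tau(q)-R^*\big\|\le C\tau^{1/3},\qquad \big\|G_\tau(q)-q^\circ\big\|_\infty\le C/\tau,
\]
where $C$ depends only on $p$.
\end{theorem}

Beyond time $\beta^3$ we also have an explicit error bound.

\begin{theorem}\label{thm:late}
Let $q$ be clustered. There is a constant $C$, depending only on $p$, such that for all $\beta\ge2$ and $t>0$,
\[
\bigg\|\frac{R_t}{\beta}-q^\circ-\sum_{j<k}\min\Big\{\Delta_j,\frac{\log(1+t)}{\beta}\Big\}\chi_j\bigg\|_\infty\le C\Big(\frac{\beta^3}{t}+\frac{\log\beta}{\beta}\Big).
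\]
\end{theorem}

\subsection{Open-ended and closed-ended prompts}

Consider an open-ended prompt whose quality is uniform on an interval of length $1$. Compare it with a closed-ended prompt whose quality is uniform on two intervals of length $1/2$, the wrong and the right answers, separated by a gap $\Delta$. The gap is fixed but may be arbitrarily large.

Both prompts collapse to the same law when $1\ll t\ll\beta^3$. Closing a gap maps solutions of \eqref{eq:pde} to solutions, so the two prompts also have the same limiting reward distribution at $t=\tau\beta^3$. When $\beta^3\ll t=\e^{o(\beta)}$, the law of $R_t/\beta$ tends to the uniform law on $[-\frac12,\frac12]$ for both. This is correct for the first prompt and misses the defining feature of the second. A gap of order $\beta$ appears only when $\log t$ is of order $\beta$.

\begin{remark}
The slow opening of gaps reflects a lack of information. Suppose two qualities differ only in the length of one gap, and both lengths are at least $\gamma$. Their comparison probabilities then differ by at most $\e^{-\beta\gamma}$, so the laws of $m$ independent comparisons are within $m\e^{-\beta\gamma}$ in total variation. No method can tell them apart from $o(\e^{\beta\gamma})$ comparisons. This is where side information about the prompt, as proposed in \cite{song}, supplies something that comparisons do not.
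\end{remark}

\subsection{Finite samples and general features}\label{sec:features}

We next consider a linear head $R_\theta=\langle\theta,\phi(x,y)\rangle$ shared by all prompts. In this subsection, norms and expectations include the average over prompts.

First let the features be whitened, which means that $\phi_1,\dots,\phi_d$ are orthonormal in $L^2(P)$. Let $\Pi$ be the projection onto their span. The data are $N$ independent prompts, each with $n\ge2$ independent completions ranked by the Plackett--Luce model with scores $\beta q$. Each pair is then ordered according to our labeler. Let $\widehat R_t$ be the reward obtained by gradient flow in $\theta$, started from $0$, on the log-sigmoid loss averaged over all sampled pairs.

\begin{theorem}\label{thm:finite}
Suppose that the features are whitened and that $\phi(x,y)$ always has Euclidean norm at most $B$. Let $\epsilon_t=\sup_{r\le t}\|R_r-\Pi R_r\|$. Then
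\[
\big(\E\|\widehat R_t-R_t\|^2\big)^{1/2}\le(1+\sqrt t)\,\epsilon_t+\frac{2Bt}{\sqrt N},
\]
where the expectation is over the sample.
\end{theorem}

The path $\{R_r:r\le t\}$ is compact, so $\epsilon_t\to0$ along any increasing sequence of feature spaces with dense union. Up to any fixed time, the trajectory described above is therefore approximately that of a sufficiently rich whitened model, trained on sufficiently many rankings and evaluated on test data.

Without whitening, the early shape depends on the features. The next result shows that $\beta^3$ still separates learning the order from learning the distribution. Let $R_t^\beta$ be the reward obtained by gradient flow in $\theta$ on the population loss, started from $0$. Let $R_t^\infty$ be its counterpart for a labeler who always prefers the completion of higher quality. Note that $R_t^\infty$ is unchanged by any strictly increasing, prompt-dependent transformation of $q$. Write $\|R\|_\circ^2=\E\operatorname{Var}(R\mid x)$.

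\begin{theorem}\label{thm:general}
Let $\phi$ take values in a ball of radius $B$ about $0$ in a separable Hilbert space, and suppose that $q-\langle\theta^\star,\phi\rangle$ depends only on $x$ for some $\theta^\star$. Suppose that for every prompt, $q$ is clustered with $k=1$ and common constants $c,\Lambda$, and that $z\mapsto\E[\phi\mid x,q=z]$ is $K$-Lipschitz. There is a constant $C$, depending only on $B,\|\theta^\star\|,c,\Lambda,K$, such that for all $\beta\ge1$ and $t\ge C$,
\[
\|R_t^\beta-R_t^\infty\|_\circ\le C\Big(\frac{t}{\beta^3}\Big)^{2/3}\|R_t^\infty\|_\circ
\qquad\text{and}\qquad
\big\|R_t^\beta/\beta-q\big\|_\circ^2\le C\,\frac{\beta^3}{t}.
\]
\end{theorem}

Theorems~\ref{thm:finite} and~\ref{thm:general} are proved in Appendices~\ref{app:finite} and~\ref{app:general}.

\section{Proofs}

We prove Theorems~\ref{thm:collapse}, \ref{thm:contract} and~\ref{thm:late} first, since Theorem~\ref{thm:main} uses all three. The constant $C$ may change from line to line. We need the following standard facts \cite{brezis}.

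\begin{lemma}\label{lem:gf}
Let $f$ and $\tilde f$ be convex functions with Lipschitz gradients on a Hilbert space, and let $\theta_t$ and $\tilde\theta_t$ be their gradient flows from $0$.
\begin{enumerate}
\item[(a)] For every $w$, $f(\theta_t)\le f(w)+\|w\|^2/(2t)$.
\item[(b)] If $w$ minimizes $f$, then $\|\theta_t-w\|\le\|w\|$ and $\|\nabla f(\theta_t)\|\le\|w\|/t$.
\item[(c)] $\|\tilde\theta_t-\theta_t\|\le\int_0^t\|\nabla\tilde f(\theta_r)-\nabla f(\theta_r)\|\,dr$.
\end{enumerate}
\end{lemma}

\begin{proof}
The flow is nonexpansive, so $\|\nabla f(\theta_t)\|$ is nonincreasing. By convexity,
$t^2\|\nabla f(\theta_t)\|^2+2t(f(\theta_t)-f(w))+\|\theta_t-w\|^2$
then has a nonpositive derivative almost everywhere. This gives (a) and (b). For (c), differentiate $\|\tilde\theta_t-\theta_t\|^2$ and use the monotonicity of $\nabla\tilde f$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:collapse}}

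We show that $R^*$ nearly minimizes the rescaled and regularized loss
\[
J_s(R)=sL(sR)+\tfrac16\|R\|^2,\qquad s>0,
\]
and that the flow must then stay near $t^{1/3}R^*$. The comparison with a regularized loss is in the spirit of \cite{ji}. For a random variable $X$ with density $\rho$, write $\cC(X)=\int\rho^2$. Put $M=a\,\cC(R^*)+\|R^*\|^2/6$.

\begin{lemma}\label{lem:near}
There is a nonincreasing integrable function $\delta:(0,\infty)\to[0,M]$, depending only on $U$, such that:
\begin{enumerate}
\item[(a)] $J_s(R)\ge M-\delta(s)$ for every $R\in L^2$, whatever the labeler;
\item[(b)] $J_s(R^*)\le M+C\Lambda^2s^2/\beta^2$ under the assumptions of Theorem~\ref{thm:collapse}.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\ell=-U$. For $z\ge0$ we have $\ell(z)=\int_0^\infty(h-z)_+\ell''(h)\,dh$. Hence $\nu(dh)=h^2\ell''(h)\,dh/a$ is a probability measure on $(0,\infty)$, with finite mean $(6/a)\int_0^\infty z\ell(z)\,dz$. Let $V$ be uniform on $[-\frac12,\frac12]$ and independent of everything else. Since $\cC(R+hV)=\E(h-|R-R'|)_+/h^2$, we obtain
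\begin{equation}\label{eq:mix}
s\E\ell(s|R-R'|)=a\int\cC\big(R+\tfrac hsV\big)\,\nu(dh).
\end{equation}
If $R$ has a density, the right-hand side is at most $a\,\cC(R)$ by Young's inequality.

(a) We use the classical extremal property of the parabolic density \cite{hodges}. The function $2a\rho^*(r)+r^2/6$ is at least $b^2/6$, with equality on $[-b,b]$. So for any $X$ with density $\rho$,
\[
a\,\cC(X)+\tfrac16\E X^2-M\ge\int\big(2a\rho^*(r)+\tfrac16r^2\big)(\rho-\rho^*)(r)\,dr\ge0 .
\]
Taking $X=R+hV$ gives $a\,\cC(R+hV)+\|R\|^2/6\ge M-h^2/72$, and the left-hand side is also nonnegative. Since $\ell$ is nonincreasing, $L(sR)\ge\E\ell(s|R-R'|)$. By \eqref{eq:mix}, (a) holds with
\[
\delta(s)=\int\min\Big\{M,\frac{h^2}{72s^2}\Big\}\nu(dh),\qquad\int_0^\infty\delta(s)\,ds=2\sqrt{M/72}\int h\,\nu(dh)<\infty .
\]

(b) The labeler prefers the worse completion with probability $\varepsilon=\sigma(-\beta|q-q'|)\le\e^{-\beta|q-q'|}$. Write $R^*=\psi(q)$, where $\psi$ is continuous and nondecreasing with total increase $2b$. Then
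\[
L(sR^*)\le\E\ell\big(s|\psi(q)-\psi(q')|\big)+2s\|\ell'\|_\infty\E\big[\varepsilon|\psi(q)-\psi(q')|\big].
\]
The first term is at most $a\,\cC(R^*)/s$ by \eqref{eq:mix}. For the second,
\[
\E\big[\varepsilon|\psi(q)-\psi(q')|\big]\le2\int\E\big[\e^{-\beta(q-z)}\e^{-\beta(z-q')}\one\{q'\le z<q\}\big]\,d\psi(z)\le\frac{4b\Lambda^2}{\beta^2}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:collapse}]
Put $s=t^{1/3}$, $w=R_t/s$ and $H(s)=\|R_t-sR^*\|^2$. By the convexity of $L$,
\begin{align*}
H'(s)&=2\big\langle-3s^2\nabla L(R_t)-R^*,\,R_t-sR^*\big\rangle\\
&\le6s^2\big(L(sR^*)-L(sw)\big)-2s\langle R^*,w-R^*\rangle\\
&=6s\big(J_s(R^*)-J_s(w)\big)+H(s)/s .
\end{align*}
The last step uses $-2\langle R^*,w-R^*\rangle=\|R^*\|^2-\|w\|^2+\|w-R^*\|^2$. Lemma~\ref{lem:near} now gives
\[
(H(s)/s)'\le6\delta(s)+C\Lambda^2s^2/\beta^2 .
\]
Since $\|R_t\|=O(t)$, we have $H(s)/s\to0$ as $s\to0$. Integrating yields $H(s)/s^2\le C(1/s+\Lambda^2s^2/\beta^2)$, as claimed.
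\end{proof}

\subsection{Proof of Theorem \ref{thm:contract}}

Let $Z=\beta q$. On the bounded continuous functions on $\R$, consider
\[
\partial_tg_t=T(g_t),\qquad g_0=0,\qquad T(g)(z)=2\E\big[\sigma(z-Z)-\sigma(g(z)-g(Z))\big].
\]
The map $T$ is Lipschitz in the supremum norm. So this equation has a unique solution, which is the limit of its Euler approximations. Since $g_t(Z)$ solves \eqref{eq:flow}, it equals $R_t$.

Suppose that $g$ is nondecreasing and $1$-Lipschitz. Put $A_0(z)=\E\sigma'(z-Z)$ and $A_1(z)=\E\sigma'(g(z)-g(Z))$. The function $\sigma'$ is even and decreases on $[0,\infty)$, so $0\le A_0\le A_1\le\frac14$. For $0<\eta\le2$ we get, almost everywhere,
\[
(g+\eta T(g))'=(1-2\eta A_1)\,g'+2\eta A_0\in[0,1].
\]
Thus Euler steps preserve the closed set of nondecreasing $1$-Lipschitz functions, and $g_t$ belongs to this set.

For the second claim, let $D(t)=g_t(z_+)-g_t(z_-)$. Then
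\[
D'(t)=2\E\Big[\big\{\sigma(z_+-Z)-\sigma(g_t(z_+)-g_t(Z))\big\}+\big\{\sigma(g_t(z_-)-g_t(Z))-\sigma(z_--Z)\big\}\Big].
\]
If $Z\le z_-$, the first term in braces is at most $1-\sigma(D)\le\e^{-D}$, and the second is nonpositive because $g_t$ is $1$-Lipschitz. If $Z\ge z_+$, the first is nonpositive and the second is at most $\sigma(-D)\le\e^{-D}$. Hence $(\e^{D})'\le2$, and $D(t)\le\log(1+2t)$. \qed

\subsection{Proof of Theorem \ref{thm:late}}

The idea is to cut the completions at a level of quality and examine the net force on the upper part. The integrand in \eqref{eq:flow} is antisymmetric in $(y,y')$. So $\E R_t=0$, and for every $z$,
\[
\E\big[\partial_tR_t\,\one\{Z>z\}\big]=2\E\big[(\sigma(Z-Z')-\sigma(R_t-R_t'))\one\{Z'\le z<Z\}\big].
\]
Since $\nabla L(Z)=0$, Lemma~\ref{lem:gf}(b) gives
\begin{equation}\label{eq:speed}
\|\partial_tR_t\|\le\beta\|q\|/t .
\end{equation}
Therefore
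\begin{equation}\label{eq:cut}
\E\big[(\sigma(Z-Z')-\sigma(R_t-R_t'))\one\{Z'\le z<Z\}\big]\le\frac{\beta\|q\|}{2t}.
\end{equation}
By Theorem~\ref{thm:contract} the integrand in \eqref{eq:cut} is nonnegative, so we may restrict it to any event. The left-hand side in Theorem~\ref{thm:late} is bounded by a constant depending only on $p$. We may therefore assume that $t\ge1$ and that $\beta|I_j|\ge3$ for all $j$.

\paragraph{Within a cluster.} The function $f(z)=z-g_t(z)$ is nondecreasing and $1$-Lipschitz. Suppose $[z-1,z+2]\subset\beta I_j$, and restrict \eqref{eq:cut} to $Z'\in[z-1,z]$ and $Z\in[z+1,z+2]$. This event has probability at least $c^2/\beta^2$. On it, $0\le R_t-R_t'\le Z-Z'\le3$, so the integrand is at least $\sigma'(3)(f(z+1)-f(z))$. Hence $f(z+1)-f(z)\le C\beta^3/t$. At most $\beta|I_j|$ such unit intervals cover $\beta I_j$, apart from end pieces of total length at most $3$. The oscillation of $f$ on $\beta I_j$ is thus at most $C\beta^4/t+3$.

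\paragraph{Across a gap.} Let $z_-=\beta\max I_j$, $z_+=\beta\min I_{j+1}$ and $D_j=g_t(z_+)-g_t(z_-)$. Theorem~\ref{thm:contract} gives $D_j\le\min\{\beta\Delta_j,\log(1+2t)\}$. For a lower bound, take $z=z_-$ in \eqref{eq:cut} and restrict to $Z'\in[z_--1,z_-]$ and $Z\in[z_+,z_++1]$. There the integrand is at least $\sigma(\beta\Delta_j)-\sigma(D_j+2)$. So
\[
\tfrac12\e^{-D_j-2}\le\sigma(-D_j-2)\le\e^{-\beta\Delta_j}+C\beta^3/t .
\]
This gives $D_j\ge\min\{\beta\Delta_j,\log t-3\log\beta\}-C$, and hence
\begin{equation}\label{eq:gap}
\big|D_j-\min\{\beta\Delta_j,\log(1+t)\}\big|\le C\log\beta .
\end{equation}

Finally, regard $R_t-\beta q^\circ-\sum_jD_j\chi_j$ as a function of $Z\in\beta S$. It has mean zero, it takes equal values at the two ends of each gap, and on each cluster it differs from $-f$ by a constant. Its supremum norm is therefore at most $k(C\beta^4/t+3)$. Combining this with \eqref{eq:gap} and dividing by $\beta$ completes the proof. \qed

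\subsection{Proof of Theorem \ref{thm:main}}

In this subsection $a=\pi^2/6$, and norms and inner products are those of $L^2(p)$. For $v\in L^2(p)$ with mean zero, let $W[v](z)=\int_z^\infty vp$. By Fubini's theorem, every Lipschitz function $h$ on $I$ satisfies
\begin{equation}\label{eq:parts}
\langle v,h\rangle=\int_Ih'(z)\,W[v](z)\,dz .
\end{equation}
Put $\Phi(z,w)=a\,p(z)^2(w^{-2}-1)$ for $w>0$. Equation \eqref{eq:pde} says that $W[\partial_\tau G_\tau](z)=\Phi(z,G_\tau'(z))$.

Define $G^\beta_\tau(z)=g_{\beta^3\tau}(\beta z)/\beta$ for $z\in S$, and extend it affinely across the gaps. Then $R_{\beta^3\tau}/\beta=G_\tau^\beta(q)$, and in $L^2(p)$,
\[
\partial_\tau G_\tau^\beta=V_\beta[G_\tau^\beta],\qquad V_\beta[h](z)=2\beta^2\E\big[\sigma(\beta(z-q))-\sigma(\beta(h(z)-h(q)))\big].
\]
The function $V_\beta[h]$ has mean zero, and the convexity of $L$ gives
\begin{equation}\label{eq:mono}
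\langle V_\beta[g]-V_\beta[h],\,g-h\rangle\le0 .
\end{equation}

The difficulty is that compactness gives only weak convergence of the slopes of $G^\beta$, while \eqref{eq:pde} is nonlinear and singular in the slope. We compute the limit of $V_\beta$ on fixed test functions, and transfer it to $G^\beta$ by Minty's monotonicity method \cite{minty}. Call $h$ a \emph{test function} if it is Lipschitz on $I$ and $h'\ge\kappa$ almost everywhere for some $\kappa\in(0,1]$.

\begin{lemma}\label{lem:flux}
For every test function $h$, $W[V_\beta[h]]\to\Phi(\cdot,h'(\cdot))$ in $L^1(I)$ as $\beta\to\infty$.
\end{lemma}

\begin{proof}
By antisymmetry, only pairs on opposite sides of $z$ contribute to $W[V_\beta[h]](z)$. Substituting $z+u/\beta$ and $z-v/\beta$ for the two qualities shows that it equals
\[
2\int_0^\infty\!\!\int_0^\infty\Big[\sigma\Big(-\beta\big(h(z+\tfrac u\beta)-h(z-\tfrac v\beta)\big)\Big)-\sigma(-u-v)\Big]\,p(z+\tfrac u\beta)\,p(z-\tfrac v\beta)\,du\,dv .
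\]
The integrand is bounded in absolute value by $\Lambda^2\e^{-\kappa(u+v)}$. Almost every $z$ is both a Lebesgue point of $p$ and a point of differentiability of $h$. At such a point, the expression converges to
\[
2p(z)^2\int_0^\infty r\big[\sigma(-h'(z)r)-\sigma(-r)\big]\,dr=\Phi(z,h'(z)),
\]
since $\int_0^\infty r\sigma(-r)\,dr=\pi^2/12$. Bounded convergence in $z$ finishes the proof.
\end{proof}

\begin{lemma}\label{lem:limit}
Equation \eqref{eq:pde} has a unique solution $G$, and $G^\beta\to G$ uniformly on $[0,A]\times I$ for every $A<\infty$.
\end{lemma}

\begin{proof}
\emph{Uniqueness.} Let $G$ and $\tilde G$ be solutions. Their slopes vanish on the gaps, so \eqref{eq:parts} gives, for almost every $\tau$,
\[
\frac12\frac{d}{d\tau}\|G_\tau-\tilde G_\tau\|^2=\int_S(G_\tau'-\tilde G_\tau')\big(\Phi(z,G_\tau')-\Phi(z,\tilde G_\tau')\big)\,dz\le0,
\]
because $\Phi$ decreases in its second argument. Both paths are continuous and start at $0$, so they agree.

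\emph{Compactness.} Let $\cK$ be the set of nondecreasing $1$-Lipschitz functions on $I$ that have mean zero and are affine on each gap. It is compact in the supremum norm, and the $L^2(p)$ norm separates its points. So the two norms induce the same topology on $\cK$. By Theorem~\ref{thm:contract}, $G_\tau^\beta\in\cK$. For $\beta\ge1$, \eqref{eq:speed} and Theorem~\ref{thm:collapse} give
\[
\|\partial_\tau G_\tau^\beta\|\le\|q\|/\tau,\qquad\|G_\tau^\beta\|\le C(\tau^{1/6}+\tau^{2/3}).
\]
The paths are therefore equicontinuous on $[0,\infty)$. By the Arzel\`a--Ascoli theorem, every sequence $\beta\to\infty$ has a subsequence along which $G^\beta$ converges, uniformly on each $[0,A]\times I$, to some path $G$. This path is continuous, starts at $0$, and is locally Lipschitz in $L^2(p)$ for $\tau>0$. The increase of $G_\tau^\beta$ across a gap is at most $\log(1+2\beta^3\tau)/\beta$, so $G_\tau\in\cK_0$. By uniqueness, it remains to show that $G$ satisfies \eqref{eq:pde}.

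\emph{Identification.} Let $h$ be a test function and let $0<\tau_1<\tau_2$. By \eqref{eq:mono} and \eqref{eq:parts},
\[
\|G_{\tau_2}^\beta-h\|^2-\|G_{\tau_1}^\beta-h\|^2\le2\int_{\tau_1}^{\tau_2}\!\!\int_I\big((G_\tau^\beta)'-h'\big)\,W[V_\beta[h]]\,dz\,d\tau .
\]
For each $\tau$, the slopes $(G_\tau^\beta)'$ lie in $[0,1]$ and converge weak-$*$ in $L^\infty(I)$ to $G_\tau'$. By Lemma~\ref{lem:flux} and bounded convergence in $\tau$,
\[
\|G_{\tau_2}-h\|^2-\|G_{\tau_1}-h\|^2\le2\int_{\tau_1}^{\tau_2}\!\!\int_I(G_\tau'-h')\,\Phi(z,h')\,dz\,d\tau .
\]
The inner integral is continuous in $\tau$, since $\tau\mapsto G'_\tau$ is weak-$*$ continuous. A locally Lipschitz path in a Hilbert space is differentiable almost everywhere. Fix a time $\tau>0$ of differentiability, and put $W=W[\partial_\tau G_\tau]$, which is a bounded function. Differentiating the last inequality and using \eqref{eq:parts}, we find that every test function satisfies
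\begin{equation}\label{eq:minty}
\int_I(G_\tau'-h')\big(W-\Phi(z,h')\big)\,dz\le0 .
\end{equation}

Take a measurable set $E\subset S$, a number $w>0$ and $\kappa\in(0,1]$. Choose $h$ with $h'=w$ on $E$ and $h'=\max\{G_\tau',\kappa\}$ off $E$. Off $E$, the integrand in \eqref{eq:minty} equals $(\kappa-G_\tau')_+(\Phi(z,\kappa)-W)$, which is at least $-\kappa\sup|W|$. Letting $\kappa\to0$ gives $\int_E(G_\tau'-w)(W-\Phi(z,w))\,dz\le0$. As $E$ is arbitrary, for almost every $z\in S$ we have
\[
(G_\tau'(z)-w)\big(W(z)-\Phi(z,w)\big)\le0\qquad\text{for all rational }w>0 .
\]
If $G_\tau'(z)=0$, this forces $W(z)\ge\Phi(z,w)$ for all such $w$. That is impossible, since $\Phi(z,w)\to\infty$ as $w\to0$. So $G_\tau'(z)>0$. Letting $w$ tend to $G_\tau'(z)$ from each side gives $W(z)=\Phi(z,G_\tau'(z))$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Set $t=\beta^3\tau$ in Theorems~\ref{thm:collapse} and~\ref{thm:late}, and let $\beta\to\infty$. By Lemma~\ref{lem:limit}, this gives the two bounds on $G_\tau$.

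Now fix $A>0$. For $t\le A\beta^3$, the sum over gaps is $O(\log\beta/\beta)$, so the norm in the theorem tends to $0$ uniformly by Lemma~\ref{lem:limit}. For $t\ge A\beta^3$, Theorem~\ref{thm:late} and the bound $\|G_\tau(q)-q^\circ\|_\infty\le C/\tau$ show that the norm is at most $C(1/A+\log\beta/\beta)$. Let $\beta\to\infty$ and then $A\to\infty$.
\end{proof}

\section{Discussion}

We have determined the training trajectory of an over-parameterized reward model for clustered qualities and low-noise Bradley--Terry labels. The early reward depends, to leading order, only on the ranks of the completions. The shape of the true distribution enters through the labeler's occasional errors, which take time of order $\beta^3$ to matter. Errors across a gap are exponentially rare, so gaps are learned last. This does not contradict the terminal collapse of \cite{song}, which comes from interpolating a finite sample with bounded rewards. It is a second mechanism, and stopping early to avoid the first can expose a model to it.

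The results have limits. They concern gradient flow for models that are linear in their parameters, and do not cover feature learning or adaptive optimizers. The explicit laws require free outputs or rich whitened features. For other features we prove only the threshold in Theorem~\ref{thm:general}. The collapse window is long only when $\beta$ is large, which may describe automated judges better than human annotators. We report no experiments. A natural test is to vary the temperature of a synthetic labeler and check whether the time at which the reward distributions of different prompts separate grows like $\beta^3$.

\appendix

\section{Proof of Theorem \ref{thm:finite}}\label{app:finite}

The map $\theta\mapsto R_\theta$ is an isometry onto the span of the features. So the population flow in $\theta$ gives a reward $\bar R_t$ with $\partial_t\bar R_t=-\Pi\nabla L(\bar R_t)$.

The second derivative of $L$ in a direction $h$ is at most $\frac14\E(h(x,y)-h(x,y'))^2\le\frac12\|h\|^2$. A convex function with this bound has a cocoercive gradient. That is, $\xi=\nabla L(\bar R_t)-\nabla L(R_t)$ satisfies $\langle\xi,\bar R_t-R_t\rangle\ge2\|\xi\|^2$. Hence
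\[
\frac12\frac d{dt}\|\bar R_t-\Pi R_t\|^2=-\langle\xi,\bar R_t-R_t\rangle-\langle\xi,R_t-\Pi R_t\rangle\le-2\|\xi\|^2+\epsilon_t\|\xi\|\le\frac{\epsilon_t^2}{8}.
\]
Since $\epsilon_t$ is nondecreasing, $\|\bar R_t-R_t\|\le(1+\sqrt t)\,\epsilon_t$.

At any deterministic $\theta$, the empirical gradient is an average of $N$ independent unbiased estimates of the population gradient, each of norm at most $2B$. Its root mean square error is thus at most $2B/\sqrt N$. Apply Lemma~\ref{lem:gf}(c) along the deterministic population flow, followed by Minkowski's inequality. This gives $(\E\|\widehat R_t-\bar R_t\|^2)^{1/2}\le2Bt/\sqrt N$. \qed

\section{Proof of Theorem \ref{thm:general}}\label{app:general}

Write $L_\beta$ and $L_\infty$ for the two population losses, $\theta_t^\beta$ and $\theta_t^\infty$ for their flows, and $\ell=-\log\sigma$.

\paragraph{The first bound.} Since $\ell(-z)=\ell(z)+z$, the two losses differ by a linear function:
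\[
L_\beta(R_\theta)-L_\infty(R_\theta)=\langle\theta,\zeta\rangle,\qquad\zeta=\E\big[\sigma(-\beta|q-q'|)\operatorname{sgn}(q-q')\,(\phi(x,y)-\phi(x,y'))\big].
\]
Condition on $(x,q,q')$ and use the Lipschitz assumption. As $q-q'$ has density at most $\Lambda$,
\[
\|\zeta\|\le K\E\big[|q-q'|\e^{-\beta|q-q'|}\big]\le2K\Lambda/\beta^2 .
\]
Lemma~\ref{lem:gf}(c) gives $\|R_t^\beta-R_t^\infty\|_\circ\le2BK\Lambda t/\beta^2$. It remains to show that $\|R_t^\infty\|_\circ\ge s/C$, where $s=t^{1/3}$.

By \eqref{eq:mix}, $L_\infty(sq)\le a\Lambda/s$. Lemma~\ref{lem:gf}(a) with $w=s\theta^\star$ then gives $L_\infty(R_t^\infty)\le C_1/s$, where $C_1=a\Lambda+\|\theta^\star\|^2/2$. For $\lambda>0$, center $R_t^\infty/\lambda$ on each prompt, apply Lemma~\ref{lem:near}(a) at scale $\lambda$, and average over prompts. The result is
\[
\frac{\lambda C_1}{s}+\frac{\|R_t^\infty\|_\circ^2}{6\lambda^2}\ge M-\delta(\lambda).
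\]
Choose $\lambda=Ms/(3C_1)$. For $t\ge C$ we have $\delta(\lambda)\le M/3$, and so $\|R_t^\infty\|_\circ^2\ge2M\lambda^2$, as required.

\paragraph{The second bound.} We use a chaining argument of the kind behind nonlocal Poincar\'e inequalities \cite{ponce}. Let $f=R_t^\beta/\beta-q$. Fix a prompt, and let $\mathcal E_x$ be the excess of the loss of $R_t^\beta$ over that of $\beta q$ on this prompt. With $\omega(z)=\log(1+\e^z)$,
\[
\mathcal E_x=\E\big[\omega(z+w)-\omega(z)-\omega'(z)w\ \big|\ x\big],\qquad z=\beta(q-q'),\quad w=\beta(f(y)-f(y')).
\]
The integrand is nonnegative. If $|z|\le2$, it is at least $\sigma'(3)\Psi(w)$, where $\Psi$ is the Huber function, defined by $\Psi(0)=\Psi'(0)=0$ and $\Psi''=\one_{[-1,1]}$.

The support $I$ of $q$ has length between $1/\Lambda$ and $1/c$. Divide it into $m=\lceil\beta|I|\rceil\le C\beta$ equal bins. Each has length at most $1/\beta$ and probability at least $c/(\Lambda m)$. For $1\le i\le m$, draw completions $y_i$ and $\tilde y_i$ conditioned to have quality in the $i$th bin, all independently. Put
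\[
X=\sum_{i<m}|f(y_i)-f(y_{i+1})|+\sum_{i\le m}|f(y_i)-f(\tilde y_i)| .
\]
Each of these $2m-1$ terms comes from a different pair of equal or adjacent bins, where $|z|\le2$. The expectations of $\Psi(\beta\cdot\text{term})$ therefore sum to at most $Cm^2\mathcal E_x$. By Jensen's inequality,
\[
\E\Psi\Big(\frac{\beta X}{2m-1}\Big)\le Cm\,\mathcal E_x,\qquad\text{so}\qquad\E\min\{X,1\}^2\le C\beta\,\mathcal E_x .
\]
We have $|f(y_i)-f(\tilde y_j)|\le X$ for all $i,j$. Averaging over the bins and then over prompts gives
\[
\E\min\{|f(x,y)-f(x,y')|,1\}^2\le C\beta\big(L_\beta(R_t^\beta)-L_\beta(\beta q)\big)\le C\beta^3/t,
\]
where the last step is Lemma~\ref{lem:gf}(a) at the minimizer $\beta\theta^\star$. Finally, Lemma~\ref{lem:gf}(b) gives $\|\theta_t^\beta/\beta-\theta^\star\|\le\|\theta^\star\|$. So $|f(x,y)-f(x,y')|\le2B\|\theta^\star\|$, and the truncation at $1$ costs only a constant factor. Since $\E(f(x,y)-f(x,y'))^2=2\|f\|_\circ^2$, the second bound follows. \qed

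\end{document}
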